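# Output Controllability with Sparse Controls and Bounded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy needed to steer the $n$ outputs of a discrete-time linear system when few actuators may be active at each step. Rank tests do not determine this energy, so we replace them with a spectral margin, whose normalized inverse $\kappa_s$ is a condition number for sparsity level $s$. If $\kappa_s$ is finite and $r\ge s$, then a single $r$-sparse schedule reaches every target with at most $\theta^{D+2}\kappa_s^{D-1}$ times the energy of unconstrained control. Here $\theta$ is polynomial in the dimensions and the horizon, and the schedule is computable in polynomial time for rational data. The integer $D$ is given by an explicit recursion, and the exponent of $\kappa_s$ is exactly optimal whenever $s\le r<n$. It falls from order $n/s$ when $r=s$ to order $\log(n/s)$ when $r=2s$. For a constant integer ratio $r/s\ge2$, a logarithmic exponent is also unavoidable for polynomial-time algorithms measured against the best $s$-sparse schedule, unless P = NP. Finally, for growing systems with $O(n)$ actuators and uniformly bounded impulse responses, the margin gives the exact threshold on $s/n$ for control with bounded energy. The threshold is the same for fixed schedules and for supports chosen after the target is known.

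## I. Introduction

A linear system is output sparse controllable if its output can be driven to any value by inputs having few nonzero entries at each time. Joseph [1] gave necessary conditions and sufficient conditions for this property. That paper asked for conditions that are both necessary and sufficient, and proposed studying the problem under bounded energy.

Without an energy constraint, an exact test follows from Rado's theorem on independent transversals, as we recall in Section III-E. The energy question is harder. A system can pass every rank test and have a well-conditioned Gramian, while sparse control costs energy exponential in its size. This paper determines how large that loss can be and how much additional actuation removes it.

### A. Practical Context and Examples

*1) Networked Control Systems:* A shared channel carries a limited number of actuator commands in each slot. Enlarging the slot costs bandwidth, whereas a small slot may force large input amplitudes. A designer needs the exchange rate between these resources, together with a schedule that respects the limit in every slot.

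*2) Social Networks:* In the campaign model of [1], an agent influences a few people each day in order to set the opinions of a target group. For a large population, the relevant quantity is the fraction that must be contacted daily to keep the effort per targeted person bounded.

### B. Related Literature

*1) Sparse Controllability:* Joseph and Murthy [2] characterized state controllability with sparse inputs, and [1] treated outputs. Independent transversals [3], [4] are the underlying combinatorial structure. They also appear in recent work on single-use actuator schedules [5]. These results concern ranks only.

*2) Time-varying Actuator Scheduling:* Siami, Olshevsky, and Jadbabaie [6] approximate the Gramian while limiting the *average* number of active actuators. Under a limit at every step, [7] guarantees controllability and reduces energy heuristically. The guarantee of [8] bounds a regularized cost up to an additive term.

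*3) Experimental Design:* Scheduling is a case of selecting vectors under partition constraints. Determinant maximization has approximation algorithms in this setting [9]. For the smallest eigenvalue, guarantees are known in fixed dimension or for small leverage scores [10]. Bansal and Xu [11] proved strong inapproximability when the constraints must be met exactly. Restricted invertibility with group quotas [12] selects a well-conditioned independent set, which need not span the space.

*4) Control Energy of Networks:* For a fixed set of driver nodes, controllability in the rank sense can coexist with prohibitive energy [13]–[15]. We consider time-varying supports and obtain a matching converse and achievability result.

### C. Our Contributions

Section II defines the margin. In Section III, Theorem 1 bounds the energy of sparse control in terms of it, with no assumption on stability or leverage scores. This is a quantitative form of Rado's theorem for real vectors. Theorem 2 shows that its exponent is exact.

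For systems with $O(n)$ actuators and bounded impulse response, Theorem 3 removes the dependence on dimension and horizon at the cost of $\epsilon n$ extra actuators per step. This yields the bounded-energy threshold. Theorem 4 gives the computational lower bound, and Section III-F describes the algorithm.

*Notation:* The eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\preceq$ is the semidefinite order. The norm $\|\cdot\|$ is Euclidean or spectral, and $e_i$ is a standard basis vector. We write $M_S$ for the columns of $M$ indexed by $S$, and set $1/0=\infty$.

## II. Output Sparse Controllability and Energy

Consider the system
$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $x_k\in\mathbb R^N$, $u_k\in\mathbb R^m$, and $y_k\in\mathbb R^n$. For a horizon $K$,
$$y:=y_K-CA^Kx_0=\sum_{k=0}^{K-1}H_ku_{K-k},\qquad H_k:=CA^kB. \tag{2}$$
We call $y$ the *target* and $k$ the *lag*. The *energy* of the input is $\sum_k\|u_k\|^2$. Let $H=[H_0\ \cdots\ H_{K-1}]$, with columns $h_e$, and let $G=HH^{\mathsf T}$ be the output Gramian.

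A *schedule* is a set $S$ of column indices of $H$. It is *$s$-sparse* if it has at most $s$ columns at each lag. If $G_S=H_SH_S^{\mathsf T}$ is invertible, the least energy that reaches $y$ under $S$ is $y^{\mathsf T}G_S^{-1}y$. We use three worst-case costs:

- $E(S)=1/\lambda_1(G_S)$ is the cost of the schedule $S$ over unit targets.
- $E_s$ is the minimum of $E(S)$ over $s$-sparse schedules.
- $F_s$ is the supremum, over unit targets, of the least energy of an $s$-sparse input sequence that reaches the target.

The supports in $F_s$ may depend on the target, so $F_s\le E_s$.

For a set $T$ of lags, put $G_{-T}=\sum_{k\notin T}H_kH_k^{\mathsf T}$. For an integer $s\ge1$, define the *margin* and the *condition number* by
$$\gamma_s=\min_{T:\ s|T|<n}\lambda_{s|T|+1}(G_{-T}),\qquad \kappa_s=\frac{\|G\|}{\gamma_s}. \tag{3}$$
Thus, **for every $T$, the matrix $G_{-T}$ has at most $s|T|$ eigenvalues below $\gamma_s$.** The margin is nondecreasing in $s$ and in $K$. Taking $T=\emptyset$ gives $\gamma_s\le\lambda_1(G)$.

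## III. Necessary and Sufficient Conditions

For integers $1\le s\le r$, define
$$t_0=0,\qquad t_j=\left\lfloor \frac{rt_{j-1}}{s}\right\rfloor+1,\qquad D=\min\{j:\ rt_j\ge n\}. \tag{4}$$
If $r=s$, then $D=\lceil n/s\rceil$. If $s<r<n$, then $t_j\ge(r/s)^{j-1}$ gives
$$D\le\left\lceil\frac{\log(n/s)}{\log(r/s)}\right\rceil. \tag{5}$$

**Theorem 1.** *Consider (1) with horizon $K$. Let $1\le s\le r$ and $\theta=72\,nmK^5$.*

*(a) Every $s$-sparse schedule satisfies $E(S)\ge1/\gamma_s$.*

*(b) If $\gamma_s>0$, there is an $r$-sparse schedule $S$ with exactly $n$ columns such that*
$$y^{\mathsf T}G_S^{-1}y\ \le\ \theta^{D+2}\,\kappa_s^{D-1}\;y^{\mathsf T}G^{-1}y\qquad\text{for all }y\in\mathbb R^n. \tag{6}$$
*In particular, $\|G\|E(S)\le\theta^{D+2}\kappa_s^{D}$. For rational $(A,B,C)$, such a schedule can be found deterministically in time polynomial in $K$ and the input length.*

*Proof:* See Appendix A.

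The exponent of $\kappa_s$ cannot be reduced, even if the supports may depend on the target.

**Theorem 2.** *Let $1\le s\le r<n$. There are $m$, $K$, $c>0$, and a family of systems with these dimensions along which $\kappa_s$ is finite and tends to infinity, such that every $r$-sparse input reaching the target $e_1$ has energy at least*
$$c\,\kappa_s^{D-1}\,e_1^{\mathsf T}G^{-1}e_1 .$$
*Moreover, $\|G\|F_r\ge c\,\kappa_s^D$ along this family.*

*Proof:* See Appendix B.

### A. Geometric Intuition

*1) Necessary Condition:* The lags in $T$ contribute at most $s|T|$ directions. If the remaining lags act weakly on a subspace of larger dimension, then some target in that subspace is expensive.

*2) Sufficient Condition:* A sparse input may produce a wanted direction together with a much larger unwanted one. Other lags must cancel this side effect, and they create side effects of their own. Each round can multiply the energy by about $\kappa_s$. However, the margin forces the $rt$ directions used by $t$ saturated lags to be strongly influenced by at least $rt/s$ lags. The number of lags involved therefore grows as in (4), and the process ends within $D$ rounds.

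**Example 1.** Put $e_{n+1}=0$ and
$$H_{k-1}=\left[\tfrac12e_k+e_{k+1}\quad \tfrac12e_k-e_{k+1}\right],\qquad k=1,\dots,n.$$
These blocks are realized by a shift register, as explained in Appendix B. Each $H_kH_k^{\mathsf T}$ is diagonal, and we get $\gamma_1=1/2$ and $\kappa_1\le5$. A $1$-sparse schedule of full rank is bidiagonal, with diagonal $1/2$ and subdiagonal $\pm1$. Hence $E_1\ge4^n$, whereas $E_2=2$.

### B. Simultaneous Necessity and Sufficiency

When the sparsity is proportional to $n$, the margin characterizes bounded energy with constants independent of the size and the horizon.

**Theorem 3.** *For each $\epsilon\in(0,1)$, there are $c>0$ and $n_0$, depending only on $\epsilon$, with the following property. Suppose that $n\ge n_0$, $m\le n/\epsilon$, and $\|H_k\|\le1$ for all $k<K$. Then, for all integers $s\ge1$ and $r\ge s+\epsilon n$,*
$$F_s\ge\frac{c}{\gamma_r}\qquad\text{and}\qquad E_r\le\frac1c\max\{1,1/\gamma_s\}^{\lceil2/\epsilon\rceil+1}. \tag{7}$$

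*Proof:* See Appendix C.

Theorem 3 is an existence result, and we claim no running time for its schedule.

**Corollary 1.** *Consider a sequence of systems with $n\to\infty$, $m=O(n)$, and $\sup_k\|CA^kB\|=O(1)$. With $\inf\emptyset=\infty$, let*
$$\alpha^*=\inf\Big\{\alpha>0:\ \liminf_{n\to\infty}\ \sup_K\gamma_{\lceil\alpha n\rceil}>0\Big\}. \tag{8}$$
*If $\alpha>\alpha^*$, then $\limsup E_{\lceil\alpha n\rceil}<\infty$ for some choice of horizons. If $0<\alpha<\alpha^*$, then $\limsup F_{\lceil\alpha n\rceil}=\infty$ for every choice of horizons.*

*Proof:* Rescale $C$ by a constant so that $\|H_k\|\le1$. Pick $\alpha'$ strictly between $\alpha$ and $\alpha^*$. Apply (7), with $\epsilon$ small, to the two levels $\lceil\alpha n\rceil$ and $\lceil\alpha' n\rceil$. ∎

The threshold is explicit for damped networks in which any node can be actuated. Let $\nu_\delta(M)$ count the eigenvalues of $MM^{\mathsf T}$ below $\delta^2$.

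**Corollary 2.** *Consider a sequence with $n\to\infty$, $N=O(n)$, $B=I$, $CC^{\mathsf T}=I$, and $\|A\|\le a$ for a fixed $a<1$. Then*
$$\alpha^*=\sup_{j\ge1}\frac{\vartheta_j}{j},\qquad \vartheta_j=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\frac{\nu_\delta(CA^j)}{n}. \tag{9}$$
*If the matrices $A$ are symmetric, then $\alpha^*=\vartheta_1$.*

*Proof:* See Appendix D.

For example, when all nodes of such an undirected network are targeted, the critical fraction is the asymptotic fraction of eigenvalues of $A$ that are near zero.

### C. Computational Complexity

Part (a) of Theorem 1 gives $\kappa_s\le\|G\|E_s$. For an integer $\rho\ge2$, the algorithm therefore finds a $\rho s$-sparse schedule with
$$\|G\|E(S)\le\theta^{D+2}\big(\|G\|E_s\big)^{D},\qquad D=O(\log n).$$
No efficient algorithm achieves an exponent of smaller order, whether or not it uses the margin.

**Theorem 4.** *For every integer $\rho\ge2$, there is $c_\rho>0$ such that the following holds for every constant $a$. Unless P = NP, no algorithm running in time polynomial in $K$ and the input length returns, for every rational instance with $E_s<\infty$, a $\rho s$-sparse schedule satisfying*
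$$\|G\|E(S)\le2^{(nmK)^a}\big(\|G\|E_s\big)^{c_\rho\log_2n}. \tag{10}$$

*Proof:* See Appendix E.

### D. Additional Insights

*1) Other Energy Metrics:* Since (6) holds for every target, the same schedule and factor apply to the average energy under any distribution of targets.

*2) Target-dependent Supports:* Under the assumptions of Theorem 3, the two bounds in (7) control $E_{s+2\lceil\epsilon n\rceil}$ by a function of $F_s$ and $\epsilon$ alone. With slightly more actuators per step, one schedule can replace all the target-dependent supports.

*3) Change of Input Basis:* The margin depends on $B$ only through $BB^{\mathsf T}$. Theorems 1 and 3 therefore hold with the same margins for inputs that are sparse in any orthonormal basis.

### E. Comparison with Existing Results

Let $W=[A^{N-1}B\ \cdots\ B]$ and $R_i=\operatorname{Rank}(CA^iW)-\operatorname{Rank}(CA^{i+1}W)$.

**Theorem A** ([1]). *Output $s$-sparse controllability requires $\operatorname{Rank}(CW)=n$ and $s\ge\max_{1\le j\le N}(R_0+\cdots+R_{j-1})/j$. It is implied by $\operatorname{Rank}(CW)=n$ and $s\ge\min\{m,\max_{i<N}R_i\}$.*

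The necessary bound corresponds to the sets $T=\{0,\dots,j-1\}$. Formula (9) is that bound divided by $n$, with numerical ranks in place of ranks. For the networks of Corollary 2, it is thus the exact threshold for bounded energy.

**Theorem B** (Rado [3], in the form given by matroid intersection [4]). *An $s$-sparse schedule of rank $n$ exists if and only if $\operatorname{Rank}(G_{-T})+s|T|\ge n$ for every set $T$ of lags. For rational data, this is decidable in polynomial time.*

This condition says that $\gamma_s>0$, so Theorem 1 with $r=s$ recovers the equivalence.

To decide output sparse controllability, it is enough to use $K=(n+1)N$. Indeed, a violating set has $|T|<n$, so it avoids a window $\{jN,\dots,(j+1)N-1\}$ with $1\le j\le n$. The columns in that window span the range of $CA^NW$, which contains all columns of lag at least $N$. The same set therefore violates the condition at every longer horizon.

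### F. Design of Sparse Control Inputs

A *basis* is a set $J$ of $n$ linearly independent columns of $H$. Let $n_k$ be the number of its columns at lag $k$. For a penalty $P\ge1$, define
$$\operatorname{vol}_P(J)=|\det H_J|\;P^{-\sum_k\max\{n_k-r,\,0\}}. \tag{11}$$
Assume $\gamma_r>0$. The algorithm starts from any basis and $P=1$.

1. Apply the exchanges of Appendix A, each of which at least doubles (11), until none is available.
2. If $J$ is $r$-sparse, return it. Otherwise, double $P$ and repeat Step 1.

The inputs for a target $y$ are the entries of $H_J^{-1}y$. The algorithm uses neither $s$ nor the minimum in (3). Its output satisfies (6) simultaneously for all $s\le r$ with $\gamma_s>0$.

## IV. Conclusion

We bounded the energy of sparse output control from both sides by a spectral margin, and found the exact worst-case exponent for each pair of sparsity levels $s\le r<n$. For large systems with $O(n)$ actuators and bounded impulse responses, the margin gives a sharp threshold for bounded energy. We did not optimize the factor $\theta^{D+2}$ or the constants in Theorem 3. Our lower-bound constructions use a general output matrix, and the exact exponent for $C=I$ is left open.

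## Appendix A: Proof of Theorem 1

For (a), let $T$ attain the minimum in (3). The span of the first $s|T|+1$ eigenvectors of $G_{-T}$ contains a unit vector $z$ orthogonal to the columns of $S$ at lags in $T$. Then $z^{\mathsf T}G_Sz\le z^{\mathsf T}G_{-T}z\le\gamma_s$.

The proof of (b) has four steps. We construct improving exchanges, assign prices to the lags, exclude overloaded lags, and bound the energy. Exchanging along a shortest violating cycle is an idea of Brown et al. [9], which we adapt to the penalty in (11). Bounding coefficients by maximizing volume is classical [16]. The counting of levels resembles the analysis of low-degree spanning trees in [17].

### A. Improving Exchanges

Fix $P$ and a basis $J$, and let $X=H_J^{-1}H$. For lags $k,l$, possibly equal, let $a_{kl}$ be the largest $|X_{ef}|$ with $e\in J$ at lag $k$ and $f\notin J$ at lag $l$. Set $a_{kl}=0$ if there is no such pair. Define
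$$\pi_k^+=\begin{cases}1/P,&n_k\ge r,\\1,&n_k<r,\end{cases}\qquad \pi_k^-=\begin{cases}P,&n_k>r,\\1,&n_k\le r.\end{cases}$$
These are the factors by which the penalty term in (11) changes when lag $k$ gains or loses one column. Note that $\pi_k^+\pi_k^-\le1$.

On the complete directed graph of lags, including loops, give the arc $k\to l$ the weight
$$b_{kl}=\max\{a_{kl},\ \pi_k^+\pi_l^-\}.$$
The weight of a walk is the product of its arc weights. A closed walk of length $\ell\le K$ is *violating* if its weight exceeds $(6\ell^2)^\ell$.

**Lemma 1.** *A shortest violating closed walk yields a basis $J'$ with $\operatorname{vol}_P(J')\ge2\operatorname{vol}_P(J)$.*

*Proof:* The walk is a simple cycle $k_1\to\cdots\to k_\ell\to k_1$. Otherwise it would split into two shorter closed walks, one of them violating. Read indices modulo $\ell$, and let $\mu>6\ell^2$ be the geometric mean of the arc weights.

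Choose $\phi_i>0$ so that $\tilde b_{ij}=\phi_ib_{k_ik_j}/\phi_j$ satisfies $\tilde b_{i,i+1}=\mu$ for all $i$. This scaling preserves the weights of closed walks. For $j\ne i$, the arc $k_i\to k_{j+1}$ and the part of the cycle from $k_{j+1}$ to $k_i$ form a closed walk of length $h=(i-j)\bmod\ell$. It is not violating, so
$$\tilde b_{i,j+1}\le\frac{(6h^2)^h}{\mu^{h-1}}\le\mu\left(\frac h\ell\right)^{2h}\le\mu\,4^{-\min\{h,\ell-h\}}.$$
The last step uses $1+x\ge2^{\min\{x,1\}}$ with $x=(\ell-h)/h$. Hence
$$\sum_{j\ne i}\tilde b_{i,j+1}\le\tfrac23\mu. \tag{12}$$

Let $I$ consist of the indices $i$ with $b_{k_ik_{i+1}}=a_{k_ik_{i+1}}$. For $i\in I$, let $(e_i,f_i)$ be a pair of column indices attaining $a_{k_ik_{i+1}}$. Obtain $J'$ by replacing all the $e_i$ with the $f_i$. These columns are distinct because the cycle is simple.

The matrix $(\phi_iX_{e_if_j}/\phi_{j+1})_{i,j\in I}$ has diagonal entries of modulus $\mu$. By (12) and Gershgorin's theorem, its eigenvalues have modulus at least $\mu/3$. Undoing the scaling gives
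$$\frac{|\det H_{J'}|}{|\det H_J|}=\big|\det(X_{e_if_j})_{i,j\in I}\big|\ge3^{-\ell}\prod_{i\in I}b_{k_ik_{i+1}}.$$

Lag $k_i$ gains a column if $i-1\in I$ and loses one if $i\in I$. Its penalty factor is therefore $\pi^+_{k_i}$ if only $i-1\in I$, and $\pi^-_{k_i}$ if only $i\in I$. It is $1$ if both belong to $I$, and $1\ge\pi^+_{k_i}\pi^-_{k_i}$ if neither does. The product of these factors is at least
$$\prod_{i\notin I}\pi^+_{k_i}\pi^-_{k_{i+1}}=\prod_{i\notin I}b_{k_ik_{i+1}}.$$
Altogether, (11) is multiplied by at least $(\mu/3)^\ell\ge2$. ∎

### B. Prices at Termination

There are finitely many bases, so the exchanges stop. Put $\Lambda=6K^2$. Every simple cycle now has weight at most $1$ for the arc weights $b_{kl}/\Lambda$.

Let $q_l$ be the largest such weight of a walk ending at $l$, with the empty walk allowed. Then $1\le q_l<\infty$ and
$$b_{kl}\le\Lambda q_l/q_k\qquad\text{for all }k,l. \tag{13}$$
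Since $b_{lk}\ge1/P$, we also have $q_l/q_k\le\Lambda P$. The columns of $X$ indexed by $J$ form an identity matrix. Therefore,
$$|X_{ef}|\le\Lambda^2P\qquad\text{for all }e,f. \tag{14}$$

### C. Excluding Overloaded Lags

Put $g=\Lambda\sqrt{nmK\kappa_s}$. We claim that $J$ is $r$-sparse if $P>\Lambda g^{D-1}$. Suppose instead that $n_o>r$ for some lag $o$. Define
$$T_j=\{k:\ q_k\ge q_o\,g^{1-j}\},\qquad j=1,\dots,D,$$
and let $J_j$ be the part of $J$ at lags in $T_j$.

If $n_k<r$, then $b_{ko}\ge P$, and (13) gives $q_k\le\Lambda q_o/P<q_og^{1-D}$. Thus every lag in $T_j$ carries at least $r$ columns. Since $o\in T_j$,
$$|J_j|\ge r|T_j|+1. \tag{15}$$

Fix $j<D$. If $e\in J_j$ and the lag of $f$ lies outside $T_{j+1}$, then $|X_{ef}|<\Lambda/g$. This follows from (13) for $f\notin J$, and the entry is zero for $f\in J$.

The vectors $z$ orthogonal to the columns in $J\setminus J_j$ form a subspace of dimension $|J_j|$. Each nonzero such $z$ satisfies
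$$h_f^{\mathsf T}z=\sum_{e\in J_j}X_{ef}\,h_e^{\mathsf T}z,\qquad \sum_{e\in J_j}(h_e^{\mathsf T}z)^2\le\|G\|\|z\|^2.$$
By the Cauchy–Schwarz inequality,
$$z^{\mathsf T}G_{-T_{j+1}}z<nmK\,(\Lambda/g)^2\,\|G\|\,\|z\|^2=\gamma_s\|z\|^2.$$
So $G_{-T_{j+1}}$ has at least $|J_j|$ eigenvalues below $\gamma_s$, which forces $|J_j|\le s|T_{j+1}|$.

Together with (15), this gives $|T_{j+1}|\ge\lfloor r|T_j|/s\rfloor+1$. As $|T_1|\ge1$, induction yields $|T_D|\ge t_D$. Then $|J_D|\ge rt_D+1>n$, a contradiction.

### D. Energy and Running Time

By the claim, the algorithm stops with $P\le2\Lambda g^{D-1}$. From (14),
$$G=H_JXX^{\mathsf T}H_J^{\mathsf T}\preceq nmK\Lambda^4P^2\,G_J\preceq4\Lambda^4(nmK\Lambda^2)^D\kappa_s^{D-1}G_J.$$
Since $\theta=2nmK\Lambda^2$, this proves (6). The bound on $E(S)$ follows from $\lambda_1(G)\ge\gamma_s$.

For rational data, the nonzero minors of $H$ have moduli between $2^{-L}$ and $2^L$, with $L$ polynomial in $K$ and the input length. The same holds for $\|G\|$ and $\gamma_s$, which are nonzero eigenvalues of rational matrices of polynomial size. As $D\le n$, the number $\log P$ stays polynomial.

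For each $P$, Lemma 1 allows at most $2L+n\log_2P$ exchanges. A shortest violating walk is found from the first $K$ powers of $(b_{kl})$ in max-times arithmetic. All these operations take polynomial time. ∎

## Appendix B: Proof of Theorem 2

Any blocks $H_0,\dots,H_{K-1}$ arise from a system (1). Take the state $x_k=(u_k,\dots,u_{k-K+1})$, let $A$ be the block shift, and set $C=H$. It therefore suffices to specify the blocks. We use Cauchy matrices $(1/(i+j))_{i,j}$, all of whose square submatrices are nonsingular.

### A. Construction

Since $r<n$, we have $D\ge2$. Put $d_0=0$ and $d_j=rt_{j-1}+1$ for $1\le j\le D$. Then $d_D\le n$ and $t_j=\lceil d_j/s\rceil$. The output coordinates $d_{j-1}+1,\dots,d_j$ have *level* $j$.

Let $m=d_D$ and $0<\delta\le1$. For each $j=1,\dots,D-1$, create $t_j-t_{j-1}$ lags of level $j$. Split an $m\times mt_{D-1}$ Cauchy matrix $\Gamma$ into square blocks $\Gamma_k$, one for each of these lags.

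If lag $k$ has level $j$ and coordinate $i$ has level $l\le j+1$, let row $i$ of $H_k$ be $\delta^{j+1-l}$ times row $i$ of $\Gamma_k$. All other rows are zero. Finally, for each coordinate $i>d_{D-1}$, add $n$ *auxiliary* lags whose only nonzero column is $\delta e_i$.

Constants below depend only on $n,s,r$. The norm $\|G\|$ is bounded above and away from zero.

### B. The Margin

Let $s|T|<n$. For a lag $k$ of level $j$, the rows of $\Gamma_k$ are independent. Hence $H_kH_k^{\mathsf T}$ dominates a constant times $\delta^2$ times the projection onto levels $j$ and $j+1$. Also, every coordinate $i>d_{D-1}$ retains an auxiliary lag outside $T$.

Call a level $j\le D-1$ *lost* if $T$ contains all lags of levels $j-1$ and $j$, where level $0$ has no lags. Then $G_{-T}\succeq c_1\delta^2\Pi$, where $\Pi$ projects onto the coordinates outside the lost levels.

Consider a maximal run $a,\dots,b$ of lost levels. If $a=1$, it has $d_b\le st_b$ coordinates and accounts for $t_b$ lags of $T$. If $a\ge2$, it accounts for $t_b-t_{a-2}$ lags, and its number of coordinates is
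$$d_b-d_{a-1}\le st_b-s(t_{a-1}-1)\le s(t_b-t_{a-2}).$$
Different runs account for disjoint lags. So at most $s|T|$ coordinates are lost, and $\gamma_s\ge c_1\delta^2$.

The first row of $H$ is $O(\delta)$, so also $\gamma_s=O(\delta^2)$. Thus $\kappa_s=\Theta(\delta^{-2})$, and $e_1^{\mathsf T}G^{-1}e_1\le1/\gamma_s=O(\delta^{-2})$.

### C. The Energy

Take an $r$-sparse input $u$ with target $e_1$. Enlarge its support to exactly $r$ columns at each nonauxiliary lag.

Build $\zeta\in\mathbb R^m$ level by level, starting from $\zeta_1=1$. Choose its entries of level $j+1$ so that $\sum_{i\le d_{j+1}}\zeta_i\Gamma_{if}=0$ for every selected column $f$ at a lag of level $j$. There are $r(t_j-t_{j-1})=d_{j+1}-d_j$ equations, so this is a nonsingular square system. The vector $\zeta$ does not depend on $\delta$, and there are finitely many possible supports.

Set $z_i=\delta^{l-1}\zeta_i$ on level $l$, and $z_i=0$ for $i>d_D$. Then $z$ is orthogonal to all selected nonauxiliary columns. Its inner product with each auxiliary column is $O(\delta^D)$. Consequently,
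$$1=z^{\mathsf T}e_1\le c_2\delta^D\|u\|.$$
The energy is thus $\Omega(\delta^{-2D})$. Both claims follow on letting $\delta\to0$. ∎

## Appendix C: Proof of Theorem 3

We first prove the lower bound. For the upper bound, we reweight the lags to limit their leverage, an idea used for rows of a matrix in [18]. We then select columns in two stages. The first uses proportional volume sampling [19], [20]. The second uses the following refinement of the Kadison–Singer theorem of [21].

**Lemma 2** (Kyng, Luh, and Song [22]). *Let $\xi_e$ be finitely many independent real random variables with finite supports, and let $a_e$ be vectors. Put $\sigma^2=\|\sum_e\operatorname{Var}(\xi_e)(a_ea_e^{\mathsf T})^2\|$. Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)a_ea_e^{\mathsf T}\|\le4\sigma$.*

### A. The Lower Bound

Let $T$ attain $\gamma_r$, and put $t=|T|$. If $t=0$, then $F_s\ge1/\lambda_1(G)=1/\gamma_r$. Otherwise, let $Z$ be the span of the first $rt+1$ eigenvectors of $G_{-T}$.

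There are at most $2^{mt}$ choices of $s$-sparse supports at the lags in $T$. For each choice, the vectors of $Z$ orthogonal to the selected columns form a subspace of dimension $\omega\ge(r-s)t\ge\epsilon nt$.

Let $y$ be a standard Gaussian vector in $Z$, and put $\eta_0=4^{-1/\epsilon^2-2/\epsilon}/\mathrm e$. By the chi-squared Chernoff bound, its projection onto one such subspace has squared norm at most $\eta_0\omega$ with probability at most
$$(\mathrm e\eta_0)^{\omega/2}\le2^{-mt-2}.$$
Also, $\|y\|^2>2n$ has probability at most $1/2$. By a union bound and normalization, some unit $y\in Z$ has all these squared projections at least $\eta_0\epsilon/2$.

Suppose an $s$-sparse input $u$ reaches this $y$, and let $z$ be the projection corresponding to its supports. Then
$$\|z\|^2=z^{\mathsf T}y=\sum_{k\notin T}z^{\mathsf T}H_ku_{K-k}\le\sqrt{\gamma_r}\,\|z\|\,\|u\|.$$
Therefore $F_s\ge\eta_0\epsilon/(2\gamma_r)$.

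### B. Reweighting the Lags

Assume $\gamma=\min\{1,\gamma_s\}>0$. Put $\tau=s+\epsilon n/2$, $g=4/(\epsilon\gamma)$, and $d=\lceil2/\epsilon\rceil$. With $G_w=\sum_kw_kH_kH_k^{\mathsf T}$, let $w$ minimize
$$\log\det G_w-\tau\sum_k\log w_k\qquad\text{over }w\in[g^{-d},1]^K.$$
The leverages $\ell_k=w_k\operatorname{Tr}(G_w^{-1}H_kH_k^{\mathsf T})$ sum to $n$. The partial derivative in $w_k$ is $(\ell_k-\tau)/w_k$. Hence $\ell_k\ge\tau$ if $w_k<1$, and $\ell_k\le\tau$ if $w_k>g^{-d}$.

We show that no weight equals $g^{-d}$. For $1\le j\le d$, let $T_j=\{k:w_k\le g^{j-1-d}\}$. All these weights are below $1$, so $|T_j|\le n/\tau<d$.

Suppose $T_1\ne\emptyset$. Fix $j<d$, and put $a=g^{j-1-d}$. Since $G_w\succeq ag\,G_{-T_{j+1}}$, at most $s|T_{j+1}|$ eigenvalues of $G_w$ lie below $ag\gamma$. The matrix $G'=\sum_{k\in T_j}w_kH_kH_k^{\mathsf T}$ satisfies $G'\preceq G_w$ and $\operatorname{Tr}G'\le an|T_j|$. Evaluating the trace in an eigenbasis of $G_w$ gives
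$$\tau|T_j|\le\operatorname{Tr}(G_w^{-1}G')\le s|T_{j+1}|+\frac{an|T_j|}{ag\gamma}=s|T_{j+1}|+\frac{\epsilon n}{4}|T_j|.$$
So $|T_{j+1}|>|T_j|$. It follows that $|T_d|\ge d$, a contradiction.

For a column $e$ at lag $k$, put $v_e=\sqrt{w_k}\,G_w^{-1/2}h_e$. We have shown that
$$\sum_ev_ev_e^{\mathsf T}=I,\qquad\sum_{e\text{ at lag }k}\|v_e\|^2=\ell_k\le\tau,\qquad G_w\succeq g^{-d}\gamma I. \tag{16}$$
Write $Q_S=\sum_{e\in S}v_ev_e^{\mathsf T}$. We will find $S$ with at most $\tau+\epsilon n/2\le r$ columns per lag and $Q_S\succeq c_1I$, where $c_1>0$ depends only on $\epsilon$. Since $w_k\le1$, this gives $G_S\succeq c_1G_w$, and (7) follows from (16).

### C. Covering Most Directions

Pad with zero columns so that $m=\lfloor n/\epsilon\rfloor\ge n$. Set
$$p=\epsilon^2/16,\qquad\eta=p/256,\qquad\beta=p\eta\epsilon/128.$$
Draw an $n$-element set $J$ with probability $\det Q_J$. Independently, draw $R'$ by including each column with probability $p$, and put $R=J\cup R'$.

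By the Cauchy–Binet formula, the law of $R$ has density $p^{-n}\det Q_R$ with respect to the law of $R'$. A determinant is affine in each rank-one summand, so $\mathbb E\det(xI+Q_{R'})=(x+p)^n$. Comparing coefficients of $x$, and discarding the nonnegative contribution of singular $Q_{R'}$, gives
$$\mathbb E\operatorname{Tr}Q_R^{-1}\le n/p.$$

The set $J$ is determinantal [23]. Thus $\Pr(e\in J)=\|v_e\|^2$, and for $e\ne f$,
$$\Pr(e,f\in J)=\|v_e\|^2\|v_f\|^2-(v_e^{\mathsf T}v_f)^2.$$
Its count at lag $k$ has mean $\ell_k$ and variance at most $\ell_k$. By Chebyshev's inequality, the probability that some count exceeds $\tau+\epsilon n/8$ is at most $64/(\epsilon^2n)$.

Call a lag *crowded* if $R'$ has more than $2pm$ columns there. This has probability at most $1/(pm)$. Let $\Xi$ be the sum of $v_ev_e^{\mathsf T}$ over all columns at crowded lags. Then $\mathbb E\operatorname{Tr}\Xi\le n/(pm)\le1/p$.

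For large $n$, Markov's inequality provides an outcome with
$$\operatorname{Tr}Q_R^{-1}\le4n/p,\qquad\operatorname{Tr}\Xi\le4/p,$$
and with all counts of $J$ at most $\tau+\epsilon n/8$. Let $S_1$ be $R$ with the crowded lags removed. It has at most $\tau+\epsilon n/4$ columns per lag, and $Q_{S_1}\succeq Q_R-\Xi$.

Let $\Pi$ project onto the eigenspaces of $Q_{S_1}$ with eigenvalues below $\beta$. Its rank is at most the number of eigenvalues of $Q_R$ below $2\beta$ plus the number of eigenvalues of $\Xi$ above $\beta$. Hence, for large $n$,
$$\operatorname{Rank}\Pi\le\frac{8\beta n}{p}+\frac4{p\beta}\le\frac{\eta\epsilon n}{8}. \tag{17}$$

### D. Covering the Remaining Directions

Call a column *heavy* if $\|\Pi v_e\|^2>\eta$, and *light* otherwise. By (16) and (17), there are at most $\epsilon n/8$ heavy columns.

For a light column $e$, let $a_e\in\mathbb R^{n+K}$ consist of $\Pi v_e$ followed by $m^{-1/2}$ times the indicator vector of its lag. For large $n$, we have $\|a_e\|^2\le2\eta$. Both diagonal blocks of the positive semidefinite matrix $\sum_ea_ea_e^{\mathsf T}$ are at most $I$, so its norm is at most $2$.

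Apply Lemma 2 with Bernoulli variables of mean $p$. Then $\sigma^2\le4p\eta$, so $4\sigma\le p/2$. Let $S_2$ consist of the selected light columns and all heavy columns.

The second diagonal block shows that at most $3pm/2\le\epsilon n/8$ light columns are selected at each lag. The first diagonal block gives $\Pi Q_{S_2}\Pi\succeq(p/2)\Pi$. In particular, $S=S_1\cup S_2$ has at most $\tau+\epsilon n/2$ columns per lag.

Finally, take $z\in\mathbb R^n$ and put $b=(z^{\mathsf T}Q_Sz)^{1/2}$. The definition of $\Pi$ gives $\|(I-\Pi)z\|\le b/\sqrt\beta$. Since $Q_{S_2}\preceq I$, the triangle inequality gives
$$\sqrt{p/2}\,\|\Pi z\|\le\|Q_{S_2}^{1/2}\Pi z\|\le b+b/\sqrt\beta.$$
So $\|z\|$ is at most $b$ times a constant depending only on $\epsilon$. This proves $Q_S\succeq c_1I$. ∎

## Appendix D: Proof of Corollary 2

Put $s=\lceil\alpha n\rceil$. Suppose first that $\alpha>\sup_j\vartheta_j/j$. There is $\delta\in(0,1)$ such that, for large $n$, we have $\nu_\delta(CA^j)\le sj$ for all $0\le j\le1/\alpha$. The case $j=0$ uses $CC^{\mathsf T}=I$.

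Take $K>1/\alpha$. If $s|T|<n$, the smallest lag $j\notin T$ satisfies $j\le|T|<1/\alpha$. Therefore,
$$\lambda_{s|T|+1}(G_{-T})\ge\lambda_{sj+1}(H_jH_j^{\mathsf T})\ge\delta^2,$$
and $\alpha\ge\alpha^*$.

Now suppose $0<\alpha<\vartheta_j/j$ for some $j$. For every $\delta>0$, we have $\nu_\delta(CA^j)>sj$ infinitely often along the sequence. With $T=\{0,\dots,j-1\}$ and $K>j$,
$$G_{-T}\preceq(1-a^2)^{-1}H_jH_j^{\mathsf T}.$$
Thus $\sup_K\gamma_s\le\delta^2/(1-a^2)$ infinitely often, and $\alpha\le\alpha^*$. This proves (9).

For symmetric $A$ and a unit vector $x$, Jensen's inequality gives $\|A^jx\|\ge\|Ax\|^j$. Applying this to $x=C^{\mathsf T}z$ gives $\nu_{\delta^j}(CA^j)\le\nu_\delta(CA)$. Hence $\vartheta_j\le\vartheta_1$. ∎

## Appendix E: Proof of Theorem 4

Trevisan [24] proved that set cover with sets of size at most $\Delta$ cannot be approximated in polynomial time within $\ln\Delta-O(\ln\ln\Delta)$, unless P = NP. Fix $\Delta$ so that this factor exceeds $2\rho+1$. We turn an algorithm satisfying (10) into a $(2\rho+1)$-approximation. As in [11], a small parameter amplifies an uncancelled residual. Here the amplification is repeated along a tree.

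### A. Construction

Consider an instance with $u$ elements and $p$ sets. We try every value $t\le p$, stopping the algorithm at its time bound, and keep the best cover found. It suffices to analyze the run in which $t$ is the optimum. Put $s=2\Delta t$ and $m=2\Delta p$.

Each set receives a block of $2\Delta$ columns in two matrices $\Phi\in\mathbb R^{u\times m}$ and $\Psi\in\mathbb R^{p\Delta\times m}$. In $\Phi$, the block consists of the unit vectors of the set's elements, followed by zero columns. The matrix $\Psi$ is block diagonal. Each of its blocks is a fixed $\Delta\times2\Delta$ Vandermonde matrix in which any $\Delta$ columns are independent.

Put $b=2\rho\Delta^2$ and $h=\lceil\log_2u\rceil+2$. Take a complete $b$-ary tree with levels $1,\dots,h$, and give each node $u$ output coordinates. The tree has polynomial size, and $n\le(2b)^h$.

Let $\Gamma$ be a $bu\times p\Delta$ Cauchy matrix, and let $0<\delta\le1$. Each internal node has one lag. Its block equals $\delta\Phi$ on the node's own coordinates, $\Gamma\Psi$ on its children's coordinates, and zero elsewhere. Each leaf coordinate $i$ has one lag, whose only nonzero column is $\delta e_i$. Realize these blocks as in Appendix B.

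Below, $L$ is a sufficiently large number, independent of $\delta$, with $\log L$ polynomial in the size of the instance.

### B. An Inexpensive Schedule

At each internal node, select the blocks of an optimal cover. Also select all nonzero leaf columns. The $\Psi$-part of an element's column can be cancelled by the last $\Delta$ columns of its block, whose $\Phi$-parts vanish. Thus each $\delta e_i$ is a combination of selected columns with coefficients independent of $\delta$. It follows that
$$1\le\|G\|E_s\le L\delta^{-2}. \tag{18}$$

### C. Recovering a Cover

Let $S$ be $\rho s$-sparse. At an internal node, call a set *open* if $S$ selects more than $\Delta$ columns from its block. There are at most $2\rho t$ open sets. An element is *missed* if no open set contains it. If some internal node misses fewer than $t$ elements, adding one set for each gives a cover of size at most $(2\rho+1)t$.

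Suppose instead that every internal node misses at least $t$ elements. Regard all elements as missed at the leaves. We construct vectors $\zeta_v$ supported on the elements missed at node $v$, starting with a standard basis vector at the root.

Given $\zeta_v$ at an internal node with selected columns $S_v$, there is $\xi$ such that
$$\Phi_{S_v}^{\mathsf T}\zeta_v+\Psi_{S_v}^{\mathsf T}\xi=0.$$
Indeed, the first term vanishes on open blocks, and the selected $\Psi$-columns in every other block are independent.

This equation involves at most $\Delta\rho s=bt$ entries of $\xi$. The children have at least $bt$ missed coordinates in total. Since all square submatrices of $\Gamma$ are nonsingular, there is $\zeta'$ supported on those coordinates such that $\Gamma^{\mathsf T}\zeta'$ agrees with $\xi$ on the relevant entries. Assign the parts of $\zeta'$ to the children. By Cramer's rule, all these vectors can be chosen with polynomial bit length, independently of $\delta$.

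Let $z$ equal $\delta^{l-1}\zeta_v$ at each node $v$ of level $l$. Then $\|z\|\ge1$, and $z$ is orthogonal to every selected column at an internal node. Its inner products with the leaf columns are $\delta^h$ times entries of the $\zeta_v$. Therefore,
$$\|G\|E(S)\ge\delta^{-2h}/L. \tag{19}$$

Take $c_\rho=1/(2\log_2(2b))$, so that $c_\rho\log_2n\le h/2$. By (10) and (18), the returned schedule satisfies
$$\|G\|E(S)\le2^{(nmK)^a}L^{h/2}\delta^{-h}.$$
This contradicts (19) for a sufficiently small rational $\delta$ of polynomial bit length. Some internal node therefore yields the required cover. ∎
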